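# Passive Consistency: An Exact Consistency Condition for Distributed Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of distributed stochastic gradient descent (SGD) assume that the views of the processors are recent, or close to the true parameter. Such assumptions are sufficient for convergence, but they do not identify the systems on which SGD is actually fast. We give a condition that does, for smooth non-convex objectives and every oblivious schedule of stale gradients. The condition, *passive consistency*, is a semidefinite inequality that involves only the schedule. We prove that SGD attains the standard asynchronous rate with delay parameter $O(\tau)$ if and only if the schedule is passive at scale $O(\tau)$. The upper bound also tolerates the view errors allowed by elastic consistency.

Two consequences are unexpected. First, when each iterate is read once, unmodified SGD needs only a steady majority of its gradients to be prompt. The others may be arbitrarily late, and the threshold one half is sharp. Second, increasing delays can speed up SGD by an unbounded factor. Hence no condition that always prefers fresher views can be both necessary and sufficient.

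## 1 Introduction

Large models are trained on many processors at once, nearly always by a form of SGD. To minimize a smooth function $f:\mathbb R^d\to\mathbb R$, the synchronous method has $p$ processors evaluate stochastic gradients at a common point, and sets

$$x_{t+1}=x_t-\frac{\alpha}{p}\sum_{i=1}^p\widetilde G^i(x_t).\tag{1}$$

Agreeing on this point is expensive, so practical systems let each processor work with its own *view*. Views depart from $x_t$ in two ways.

- **Stale views.** A gradient is computed at one iterate and applied at a later one [2, 3].
- **Inexact views.** The view is not an iterate at all, because of concurrent writes, lost messages or compression [1, 4].

Nadiradze, Markov, Chatterjee, Kungurtsev and Alistarh [1] treat both through *elastic consistency*: every view lies within $\alpha B$ of the current parameter, in root mean square. They prove that this suffices for convergence, and they support its necessity with an adversarial oracle that slows SGD down as $B$ grows. That argument concerns the worst system with a given $B$. It does not show that a given system with a large $B$ is slow.

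The literature on delays leaves the same gap. For an $L$-smooth objective with initial suboptimality $\Delta$ and noise variance $\sigma^2$, its bounds on the average squared gradient after $T$ steps have the form

$$O\left(\frac{\tau L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{pT}}\right).\tag{2}$$

Successive papers have replaced $\tau$ by smaller statistics of the delays [5–10]. We ask for the right one: *for which schedules does SGD satisfy (2)?*

**Contribution.** Feed a slowly varying test signal through the schedule, as if it were the sequence of gradients. We call the schedule *passive* if the output always accumulates positive correlation with the input. Our results are as follows.

1. **Passivity is necessary and sufficient.** A schedule satisfies (2), with the best constant learning rate, exactly when it is passive at scale $O(\tau)$ (Theorem 5). This holds for each finite schedule. No bound on delays, concurrency or gradient norms is assumed. Sufficiency extends to inexact views and to momentum (Theorem 2).
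2. **The condition can be evaluated.** If each iterate is read once, the median delay over short windows can serve as $\tau$ (Theorem 6). For a fixed distribution of delays $d$, the right $\tau$ is the reciprocal of the lowest frequency $\omega$ at which $\mathbb E\cos(\omega d)$ comes close to zero (Theorems 7 and 8).
3. **Fresher is not always better.** Five processors with delays $(0,0,H,H,H)$ need a learning rate $O(1/(LH))$ to guarantee convergence. With delays $(0,0,H,H,2H)$ they match the synchronous rate, up to constants, for every $H$ (Corollary 9).

## 2 Passive Consistency

**Distributed Model and Scheduling.** An execution has $T$ steps and a global parameter $x_0,\dots,x_T$. Gradient evaluations are indexed by $k$, in the order in which they are generated. A *schedule* gives each evaluation a read time $r_k$ and weights $w_{tk}\ge0$, which vanish for $t<r_k$ and satisfy

$$\sum_k w_{tk}\le1,\qquad\sum_t w_{tk}\le\frac1p .$$

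Evaluation $k$ takes place at a view $v_k$, and

$$x_{t+1}=x_t-\alpha\sum_k w_{tk}\,\widetilde G(v_k),\qquad \mathbb E|v_k-x_{r_k}|^2\le\alpha^2B^2 .\tag{3}$$

Here $|\cdot|$ is the Euclidean norm. As in [1], the schedule is oblivious, meaning that it is fixed before any sample is drawn. The view errors may be adversarial.

The model of [1] is the case in which every gradient is applied at its read time. Asynchronous SGD is the case $B=0$. General weights also describe dropped gradients, down-weighted gradients and momentum. We call a schedule *plain* if every weight is $0$ or $1/p$, and the weights sum to at least $T/2$.

**Stochastic Gradients.** The errors $\xi_k=\widetilde G(v_k)-\nabla f(v_k)$ have conditional mean zero given $v_k$ and all earlier evaluations, and $\mathbb E|\xi_k|^2\le\sigma^2$.

**The Objective.** The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. The dimension is arbitrary, and $f$ need not be convex.

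### 2.1 Passive Consistency Definition

The *delivery matrix* of a schedule is

$$P_{ts}=\sum_{k:\,r_k=s}w_{tk}\qquad(0\le s\le t<T).$$

It records the weight that is read at time $s$ and applied at time $t$. Its rows sum to at most one. For a sequence of vectors $h=(h_0,\dots,h_T)$, put $(Ph)_t=\sum_sP_{ts}h_s$ and

$$\|h\|^2=\sum_t|h_t|^2,\quad \|h\|_P^2=\sum_{t,s}P_{ts}|h_s|^2,\quad \|Dh\|^2=\sum_{t<T}|h_{t+1}-h_t|^2,\quad \|h\|_\infty=\max_t|h_t| .$$

The *size* and the *work* of $h$ are

$$N(h)=\|h\|^2+\|h\|_P^2,\qquad W(h)=\max_{0\le n\le T}\sum_{t<n}\langle h_t,(Ph)_t\rangle .$$

We measure an execution by

$$\mathrm{Err}=\frac1T\,\mathbb E\,N\big(\nabla f(x_0),\dots,\nabla f(x_T)\big).$$

This counts the squared gradient at every iterate and at every read. If each iterate is read with total weight at most one, it is within a constant factor of the usual average over iterates.

**Definition 1 (Passive Consistency).** Let $\tau\ge1$ and $0<m\le1$. A schedule is *$(\tau,m)$-passive* if every sequence $h$, in every Euclidean space, satisfies

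$$W(h)+\tau^2\|Dh\|^2+\tau\|h\|_\infty^2\ \ge\ m\,N(h).\tag{4}$$

We call $\tau$ the *scale* and $m$ the *margin*.

The second term excuses signals that change within $\tau$ steps, and the third excuses signals that last only $\tau$ steps. Every other signal must do work proportional to its size. The property is preserved when $\tau$ increases or $m$ decreases.

Passivity can be tested by a semidefinite program. Pad $P$ with zeros to a square matrix of order $T+1$. Let $c$ be its vector of column sums, and let $\Lambda$ be the Laplacian of the path $0,\dots,T$. Then (4) holds if and only if

$$\tfrac12\big(\operatorname{diag}(\lambda)P+P^{\top}\operatorname{diag}(\lambda)\big)+\tau^2\Lambda+\tau\operatorname{diag}(\pi)\ \succeq\ m\operatorname{diag}(1+c)$$

for some non-increasing $\lambda\in[0,1]^{T+1}$ and some probability vector $\pi$. Indeed, the two maxima in (4) are maxima over $\lambda$ and $\pi$ of linear functions of the Gram matrix of $h$. The claim follows from the minimax theorem on Gram matrices of trace one.

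## 3 Passive Consistency and SGD Convergence

Throughout, $C$ denotes an absolute constant. Constants are not optimized. Full proofs are in the Appendix.

### 3.1 Passive Consistency is Sufficient

**Theorem 2.** *Let the schedule be $(\tau,m)$-passive, and let $\alpha\le m/(16L\tau)$. Then iteration (3) satisfies*

$$\mathrm{Err}\le\frac{5\Delta}{m\alpha T}+\frac{44\,\alpha L\sigma^2}{m^2p}+\frac{10\,\alpha^2L^2B^2}{m^2}.$$

**Discussion.** Choose $\alpha$ to be the smallest of $m/(16L\tau)$, $(mp\Delta/(L\sigma^2T))^{1/2}$ and $(m\Delta/(L^2B^2T))^{1/3}$. This gives

$$\mathrm{Err}\le\frac{C}{m^2}\left(\frac{\tau L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{pT}}+\Big(\frac{LB\Delta}{T}\Big)^{2/3}\right).\tag{5}$$

In the model of [1], $P$ is diagonal with entries in $[1/2,1]$, and is therefore $(1,1/3)$-passive. So Theorem 2 contains the non-convex bounds of [1], up to constants. The gain is that staleness no longer has to be paid for through $B$.

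### 3.2 Passive Consistency is Necessary

The converse needs neither noise nor view errors.

**Theorem 3.** *Fix a schedule, a learning rate $\alpha\le1/L$ and $K\ge1$. Suppose that, with $\sigma=B=0$, every $L$-smooth $f$ that is bounded below satisfies*

$$\mathrm{Err}\le K\,\frac{f(x_0)-\inf f}{\alpha T}.\tag{6}$$

*Then the schedule is $\big(CK^5/(\alpha L),\ 1/(2K)\big)$-passive.*

Thus the margin corresponds to the reciprocal of the slowdown $K$, and the scale to the reciprocal of $\alpha L$. Next, the three terms of Theorem 2 cannot be avoided by any plain schedule.

**Lemma 4.** *For a plain schedule and $\alpha\le1/L$, the worst-case value of $\mathrm{Err}$ is at least each of the following:*

1. *$\Delta/(\alpha T+1/(2L))$;*
2. *$\alpha L\sigma^2/(120p)$, provided that $\alpha LT\ge1$;*
3. *$\min\{\alpha^2L^2B^2,\,2L\Delta\}$.*

These facts let us optimize over the learning rate. For $\tau,K\ge1$, say that a schedule *has rate $(\tau,K)$* if, for all $L,\Delta,\sigma$ and for $B=0$, some $\alpha\le1/L$ guarantees

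$$\mathrm{Err}\le K\left(\frac{\tau L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{pT}}\right)$$

on every instance with these parameters. The choice of $\alpha$ may depend on the whole schedule.

**Theorem 5 (Characterization).**

1. *A $(\tau,m)$-passive schedule has rate $(\tau,\,C/m^2)$.*
2. *A plain schedule with rate $(\tau,K)$ is $\big(CK^9\tau,\ 1/(CK^2)\big)$-passive.*

No constant here depends on $T$, $p$, $\tau$ or the schedule. A family of plain schedules therefore satisfies (2) if and only if it is passive at scale $O(\tau)$ with margin $\Omega(1)$. Any other condition on plain schedules that guarantees (2) must imply passivity.

## 4 Distributed System Models and their Passive Consistency Bounds

### 4.1 Systems with a Prompt Majority

The *delay* of a gradient that is read at time $s$ and applied at time $t$ is $t-s$.

**Theorem 6.** *Suppose that each iterate is read with total weight at most one. Cut the steps into consecutive blocks of length $\tau$, and let $0<\delta\le1/2$. Suppose that, in every complete block after the first, gradients of delay at most $\tau$ carry weight at least $(\frac12+\delta)\tau$. Then the schedule is $(4\tau/\sqrt\delta,\ \delta/2)$-passive.*

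The remaining gradients may have any delays, and SGD applies them at full weight without knowing which they are.

**Start-up.** Workers often all begin by reading $x_0$. Suppose that a schedule becomes $(\tau,m)$-passive after deleting gradients that are read at $x_0$ and have total weight at most $n$. Then Theorem 2 holds with doubled constants and an additional term $O(n|\nabla f(x_0)|^2/(m^2T))$. See Appendix A.1.

**Parameter servers.** Consider $n$ workers and a server that applies one gradient per step, after which the sender reads the new iterate. Suppose that in each block of $12k$ steps some $k$ workers supply at least two thirds of the gradients. After its first delivery in a block, a worker delivers only gradients read within that block. So Theorem 6 applies with $\delta=1/12$, and unmodified SGD attains

$$\mathrm{Err}=O\left(\frac{kL\Delta+n|\nabla f(x_0)|^2}{T}+\sigma\sqrt{\frac{L\Delta}{T}}\right).$$

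The choice $k=n$ is always valid. It gives the familiar bound in terms of the number of workers, for which we claim no novelty (compare [6, 7, 10]). For $k\ll n$, the slow workers place no restriction on the learning rate.

### 4.2 Systems with a Fixed Delay Distribution

A schedule has *delay law* $\mu$, a probability distribution on $\{0,1,2,\dots\}$, if $P_{ts}=\mu_{t-s}$. For instance, suppose that processor $i$ starts one gradient per step, which is applied with weight $1/p$ after $d_i$ steps. Then $\mu$ is the empirical distribution of $d_1,\dots,d_p$. Define

$$\varphi(\omega)=\sum_{j\ge0}\mu_j\cos(\omega j).$$

**Theorem 7.** *Consider schedules with delay law $\mu$, and let $\tau\ge1$ and $0<m\le1$.*

1. *If $\varphi\ge m$ on $[0,1/\tau]$, they are $(23\tau/m,\ m/4)$-passive for every $T$.*
2. *If they are $(\tau,m)$-passive for infinitely many $T$, then $\varphi\ge m$ on $[0,\sqrt m/\tau]$.*
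3. *Suppose that $\mu$ has finite support, that $\varphi(\omega)=-\beta<0$ for some $\omega>0$, and that $\alpha L\ge10\omega/\beta$. Then there is an $L$-smooth $f:\mathbb R^3\to\mathbb R$, bounded below, on which the iteration with $\sigma=B=0$ has $|\nabla f(x_t)|\ge1$ for all $t\ge0$.*

The same criterion governs random delays.

**Theorem 8.** *Let $d_0,d_1,\dots$ be independent with law $\mu$. At step $t$, apply a stochastic gradient at $x_{t-d_t}$ computed from a fresh sample, or do nothing if $d_t>t$. If $\varphi\ge m$ on $[0,1/\tau]$ and $\alpha L\le m^2/(1472\tau)$, then*

$$\frac1T\sum_{t\le T}\mathbb E|\nabla f(x_t)|^2\le\frac{36\Delta}{m\alpha T}+\frac{768\,\alpha L\sigma^2}{m^2}.$$

*Conversely, suppose that with positive probability the realized schedule is $(\tau,m)$-passive for infinitely many $T$. Then $\varphi\ge m$ on $[0,\sqrt m/\tau]$.*

### 4.3 Passive Consistency Bounds for Specific Systems

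| System | Scale at constant margin | Justification |
|---|---|---|
| Elastic consistency [1] | $1$ | Section 3.1 |
| Steady $51\%$ of delays at most $\tau$, each iterate read once | $O(\tau)$ | Theorem 6 |
| Fixed share $q>1/2$ with delay $0$, the rest with delay $H$ | $O(1)$ | $\varphi\ge2q-1$ |
| Fixed share $q\le1/2$ with delay $0$, the rest with delay $H$ | $\Theta(H)$ | $\varphi(\pi/H)\le0$ |
| Power law $\mu_j\propto(j+1)^{-a}$, fixed $a>1$ | $O(1)$ | $\varphi\ge\mu_0/2$ |
| Momentum, $\mu_j=(1-\beta)\beta^j$ | $O(1/(1-\beta))$ | $\varphi(\omega)\ge1-\omega\sum_jj\mu_j$ |

*Table 1: Passivity of several systems, uniformly in the horizon.*

**Implications.** The fourth row shows that the threshold in Theorem 6 is sharp. Its upper bound uses the inequality in the last row. The fifth row uses the classical fact that $\mu_0/2+\sum_{j\ge1}\mu_j\cos(\omega j)\ge0$ for a convex sequence decreasing to zero [11, Chapter V]. For $a\le2$ the mean delay is infinite, yet SGD retains the synchronous rate up to constants.

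**Inexact views.** View errors can be added to any passive schedule. Suppose that $\mathbb E|\widetilde G|^2\le M^2$, as in [1].

- In shared memory, order updates by their first write, and let $r_k$ count the updates begun before scan $k$ starts. Then $v_k-x_{r_k}$ is a signed sum of coordinate restrictions of the updates whose writes overlap the scan. If there are at most $\kappa$ of these, we may take $B=\kappa M$.
- Suppose that the global updates reach the readers through error feedback, with a compressor satisfying $|Q(u)-u|^2\le\gamma|u|^2$. The root-mean-square residual obeys $\epsilon_{t+1}\le\sqrt\gamma(\epsilon_t+\alpha M)$, so we may take $B=\sqrt\gamma M/(1-\sqrt\gamma)$.

In neither case does the time spent computing a gradient enter the bound on $B$.

## 5 Application: Speeding Up SGD by Adding Delay

**Corollary 9.** *Let $p=5$, $B=0$ and $H\ge1$.*

1. *With delays $(0,0,H,H,H)$ and any $\alpha\ge50\pi/(LH)$, there is an $L$-smooth objective, bounded below, on which the gradient stays bounded away from zero forever. If these delays have rate $(\tau,K)$ for all $T$, then $\tau\ge H/(CK^{10})$.*
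2. *With delays $(0,0,H,H,2H)$, the schedule has rate $(1,C)$ for all $T$ and $H$.*

*Proof.* In the first system $\varphi(\pi/H)=-1/5$, so Theorem 7(3) gives the first claim. The schedule is plain for $T\ge2H$, so Theorems 5(2) and 7(2) give the second. In the other system, write $u=\cos(\omega H)$. Then

$$5\varphi(\omega)=2+2u+(2u^2-1)=2\left(u+\tfrac12\right)^2+\tfrac12\ge\tfrac12 .$$

Apply Theorem 7(1) with $\tau=1$, and then Theorem 5(1). ∎

Every view in the second system is at least as old as its counterpart in the first. Consequently, no condition that is preserved under shortening delays can characterize (2). Bounds on the maximum, the mean and the quantiles of the delays are all of this kind.

The elastic constant of [1], which is measured from the current parameter, does not separate the two systems either. Where the gradient is constant with norm $M$, it is of order $HM$ in both.

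## 6 Related Work and Discussion

For constant learning rates, Stich and Karimireddy [5] proved (2) with the maximum delay, following the analysis of quadratics by Arjevani, Shamir and Srebro [12]. Koloskova, Stich and Jaggi [6] obtained the geometric mean of the maximum and average delays. A recent preprint [10] shows that delay-independent constant learning rates suffice for unmodified asynchronous SGD.

Methods that filter or down-weight stale gradients achieve the average delay or the number of workers [6–8]. Attia, Gaash and Koren [9] achieve any quantile of the delays by discarding stale gradients and mini-batching the rest. Theorem 6 needs no such mechanism, but it needs the majority to hold in every window.

The lower bounds in this area, such as those in [12, 13], exhibit particular bad schedules. We know of no earlier condition that is necessary and sufficient for each schedule. Dai et al. [14] assume that recent gradients along the run are positively correlated. Their assumption concerns the trajectory, whereas (4) concerns only the schedule.

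Several ingredients come from elsewhere.

- Positivity as a stability criterion, and the word "passive", come from control theory [15]. The time-invariant, continuous-time counterpart of Theorem 7(1) belongs to the theory of Volterra equations with kernels of positive type [16]. For scalar linear delay equations, the threshold one half is classical [17].
- Lessard, Recht and Packard [18] brought such methods to optimization. Kharitenko and Scherer [19] prove exactness of a multiplier test for time-invariant systems when the dimension is unrestricted.
- Mitliagkas et al. [20] view a delay distribution as a momentum kernel.
- Fitting an objective to a prescribed trajectory is the method of [21, 22]. The extension formula in Lemma 11 is due to Azagra, Le Gruyer and Mudarra [23].
- Our treatment of noise is a variant of the virtual iterates of [24, 25].

The main new step is the converse for arbitrary time-varying schedules. A test signal is usually not the gradient sequence of any function. We show that a schedule on which SGD is fast must deliver some fresh gradients in every long window. These allow any slow signal to be approximately realized, using one extra coordinate as a clock.

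The characterization has limits. It concerns oblivious schedules with non-negative weights, and the averaged error $\mathrm{Err}$. Only Theorem 7(3) rules out every iterate. The hard objective may depend on the schedule, including the realized delays in Theorem 8. View errors are treated adversarially, so a particular pattern of diverging replicas may be more benign than its constant $B$ suggests. Exact conditions for such patterns, and for convex objectives, remain open.

## A Detailed Proofs

Write $\eta=\alpha L$. Since the rows of $P$ sum to at most one, Cauchy–Schwarz gives

$$\|Ph\|\le\|h\|_P,\qquad W(h)\le\|h\|\,\|h\|_P\le\tfrac12N(h),\qquad N(h)\le(2T+1)\|h\|_\infty^2 .\tag{7}$$

By the last inequality, every schedule is $(2T+1,1)$-passive.

### A.1 Complete Proof of Sufficiency

We begin with a deterministic statement.

**Lemma 10.** *Let $P$ be $(\tau,m)$-passive and $\eta\tau\le m/16$. Suppose that $y_0=x_0$, $h_t=\nabla f(y_t)$ and $y_{t+1}=y_t-\alpha((Ph)_t+e_t)$, for arbitrary vectors $e_t$. Then*

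$$N(h)\le\frac{9\Delta}{4\alpha m}+\frac{5\|e\|^2}{2m^2}.$$

*Proof.* Put $u=Ph+e$ and $\kappa=\eta\tau$. We bound the three terms on the left of (4). Smoothness gives

$$f(y_{t+1})\le f(y_t)-\alpha\langle h_t,u_t\rangle+\tfrac{\alpha\eta}{2}|u_t|^2 .$$

Summing over $t<n$ and maximizing over $n$ yields

$$W(h)\le\Delta/\alpha+\|h\|\|e\|+\tfrac\eta2\|u\|^2 .$$

Smoothness also gives $\|Dh\|\le\eta\|u\|$ and $|h_0|^2\le2L\Delta$. Telescoping $|h_{t+1}|^2-|h_t|^2$ shows that $\|h\|_\infty^2\le|h_0|^2+2\|h\|\|Dh\|$. Hence

$$\tau^2\|Dh\|^2\le\kappa^2\|u\|^2,\qquad\tau\|h\|_\infty^2\le2\kappa\Delta/\alpha+\kappa\|h\|^2+\kappa\|u\|^2 .$$

The total coefficient of $\|u\|^2$ is $\eta/2+\kappa^2+\kappa\le2\kappa$, and $\|u\|^2\le2\|h\|_P^2+2\|e\|^2$. So (4) implies

$$mN(h)\le\frac{9\Delta}{8\alpha}+\|h\|\|e\|+4\kappa N(h)+4\kappa\|e\|^2 .$$

Now use $4\kappa\le m/4$ and $\|h\|\|e\|\le\frac m4N(h)+\|e\|^2/m$, and rearrange. ∎

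**Proof of Theorem 2.** Define

$$\zeta_t=\sum_kw_{tk}\xi_k,\qquad z_0=0,\qquad z_{t+1}=(1-\eta)z_t+\zeta_t,\qquad y_t=x_t+\alpha z_t .\tag{8}$$

Then $z_t=\sum_ka_k\xi_k$, with deterministic coefficients $a_k=\sum_{s<t}(1-\eta)^{t-1-s}w_{sk}$. These satisfy $0\le a_k\le1/p$ and $\sum_ka_k\le1/\eta$. The $\xi_k$ are orthogonal in $L^2$, so

$$\mathbb E|z_t|^2\le Z^2:=\frac{\sigma^2}{p\eta}.$$

Let $h_t=\nabla f(y_t)$. By (3) and (8), $y_{t+1}=y_t-\alpha((Ph)_t+e_t)$, where

$$e_t=\sum_kw_{tk}\big(\nabla f(v_k)-\nabla f(y_{r_k})\big)+\eta z_t .$$

Minkowski's inequality gives $(\mathbb E|e_t|^2)^{1/2}\le\eta B+2\eta Z$. Thus $\mathbb E|e_t|^2\le2\eta^2B^2+8\eta\sigma^2/p$.

Let $g_t=\nabla f(x_t)$. Since $|g_t-h_t|\le\eta|z_t|$, Lemma 10 shows that on every sample path

$$N(g)\le2N(h)+2\eta^2N(z)\le\frac{9\Delta}{2\alpha m}+\frac{5\|e\|^2}{m^2}+2\eta^2N(z).\tag{9}$$

Take expectations, use $\mathbb EN(z)\le2TZ^2$, and divide by $T$. ∎

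For the start-up claim of Section 4.1, write $P=P'+P''$, where $P'$ is passive and $P''$ holds the deleted gradients. Apply Lemma 10 to $P'$ with error $e+P''h$. We have $\|P''h\|^2\le n|\nabla f(x_0)|^2$, and the deleted reads add at most the same amount to $N(g)$.

### A.2 Realizing a Sequence of Gradients

Call a sequence $g=(g_t)$, with first coordinates $\gamma_t$, *realizable* if there is $\theta\in(0,1]$ such that, for all $t$,

$$\gamma_t\ge\theta|g_t|,\qquad|g_{t+1}-g_t|\le\frac{\theta\eta}{5}(P\gamma)_t .\tag{10}$$

**Lemma 11.** *If $g$ is realizable, there is an $L$-smooth $f$ on which the iteration with $\sigma=B=0$ satisfies $\nabla f(x_t)=g_t$ for all $t$, and*

$$f(x_0)-\inf f\le\alpha W(g)+\frac{\|g\|_\infty^2}{2L}.$$

*This also holds for $T=\infty$, with suprema in place of maxima, if the right side is finite.*

*Proof.* Define $x_{t+1}=x_t-\alpha(Pg)_t$, $F_0=0$ and $F_{t+1}=F_t+\langle g_t,x_{t+1}-x_t\rangle$. Let

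$$q_t^{\pm}(x)=F_t+\langle g_t,x-x_t\rangle\pm\tfrac L2|x-x_t|^2 .$$

We claim that $q_s^-\le q_t^+$ everywhere, for all $s$ and $t$. Minimizing over $x$ gives

$$\min_x(q_t^+-q_s^-)=R_{st}+\frac L4|x_t-x_s|^2-\frac{|g_t-g_s|^2}{4L},$$

where $R_{st}=F_t-F_s-\frac12\langle g_s+g_t,x_t-x_s\rangle=-R_{ts}$.

For $s<t$, put $\rho=\alpha\sum_{s\le u<t}(P\gamma)_u$. This is the distance travelled by the first coordinate, which is monotone, so $\rho\le|x_t-x_s|$. By (10), the path from $x_s$ to $x_t$ has length at most $\rho/\theta$, and any two of $g_s,\dots,g_t$ differ by at most $\theta L\rho/5$. Therefore

$$|R_{st}|=\Big|\sum_{s\le u<t}\Big\langle g_u-\frac{g_s+g_t}{2},\,x_{u+1}-x_u\Big\rangle\Big|\le\frac{L\rho^2}{5},\qquad\frac{|g_t-g_s|^2}{4L}\le\frac{L\rho^2}{100}.$$

Since $1/5+1/100<1/4$, the claim holds for both orders of $s$ and $t$.

Following [23], let $\Phi$ be the largest closed convex function below all the quadratics $Q_t=q_t^++\frac L2|\cdot|^2$, and put $f=\Phi-\frac L2|\cdot|^2$. Each $q_s^-+\frac L2|\cdot|^2$ is affine and lies below every $Q_t$. Hence $\Phi$ is finite, and $q_s^-\le f\le q_s^+$ for every $s$.

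The conjugate $\Phi^*=\sup_tQ_t^*$ is $1/(2L)$-strongly convex. So $\Phi$ is convex and $2L$-smooth, which makes $f$ $L$-smooth. The bounds $q_s^-\le f\le q_s^+$ force $f(x_s)=F_s$ and $\nabla f(x_s)=g_s$. By induction, the iteration on $f$ follows the points $x_t$.

Finally, every $q_t^+$ is at least the constant $b=-\alpha W(g)-\|g\|_\infty^2/(2L)$. The convex function $b+\frac L2|\cdot|^2$ thus lies below every $Q_t$, and so $f\ge b$. ∎

### A.3 Complete Proof of Necessity

Assume (6) throughout this subsection. By Lemma 11, every realizable $g$ satisfies

$$N(g)\le K\Big(W(g)+\frac{\|g\|_\infty^2}{2\eta}\Big).\tag{11}$$

We first apply this to scalar bumps. The result is that no interval is read too often, and that every long interval contains fresh gradients. Put

$$U=12K/\eta,\qquad n_0=\lceil25\eta^2U^3\rceil,\qquad n_1=\lceil4U\rceil\le5U .$$

**Lemma 12.**

1. *For $0\le a\le b\le T$, the indicator of $[a,b]$ satisfies $N(\mathbf 1_{[a,b]})\le K(b-a+12/\eta)$.*
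2. *For every integer $q\ge1$, every interval $J\subseteq[0,T)$ of at least $n_0+qn_1$ steps satisfies $\sum_{s,t\in J}P_{ts}\ge q/\eta$.*

*Proof.* Define a scalar sequence by

$$\gamma_{t+1}=\begin{cases}\gamma_t+\frac\eta5(P\gamma)_t,&t<a,\\ \gamma_t,&a\le t<b,\\ \max\{0,\ \gamma_t-\frac\eta5(P\gamma)_t\},&t\ge b.\end{cases}$$

The recursion is positively homogeneous, so we can choose $\gamma_0>0$ such that $\gamma_a=1$. The sequence is non-decreasing up to $a$, equal to one on $[a,b]$, and non-increasing afterwards. It is realizable with $\theta=1$.

Consider $W(\gamma)=\sum_t\gamma_t(P\gamma)_t$, recalling that $0\le\gamma\le1$.

- The steps before $a$ contribute at most $5/\eta$, by telescoping.
- The steps in $[a,b)$ contribute at most $b-a$.
- The later steps with $\gamma_{t+1}>0$ contribute at most $5/\eta$, by telescoping.
- The step on which $\gamma$ reaches zero contributes at most one, and subsequent steps contribute nothing.

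As $\eta\le1$, (11) gives $N(\gamma)\le K(b-a+12/\eta)$. Since $\gamma\ge\mathbf 1_{[a,b]}$, part 1 follows.

Now take $b=a$, with $a+n_1\le T$. Then $\|\gamma\|^2\le U$. Monotonicity on each side of $a$ gives $\gamma_s^2\le U/(|s-a|+1)$. In particular $\gamma_{a+n_1}\le1/2$, which requires

$$\sum_{a\le t<a+n_1}\ \sum_sP_{ts}\gamma_s\ge\frac{5}{2\eta}.$$

For $s<a-n_0$ we have $\gamma_s\le1/(5\eta U)$. These indices contribute at most $n_1/(5\eta U)\le1/\eta$ to the sum. Since $\gamma\le1$, we conclude that

$$\sum_{a\le t<a+n_1}\ \sum_{s\ge a-n_0}P_{ts}\ge\frac1\eta .$$

Add these inequalities for $a=\min J+n_0+in_1$, where $0\le i<q$. This proves part 2. ∎

**Proof of Theorem 3.** Let

$$\varepsilon^2=\frac1{200K^2},\qquad\ell=n_0+\lceil120/\varepsilon^2\rceil n_1,\qquad\tau=80K^2\ell .$$

Then $12/\eta\le\ell\le CK^3/\eta$, so $\tau$ has the required size. If $T<\ell$, the conclusion follows from (7). Otherwise, choose $0=t_0<\dots<t_J=T$ with all gaps in $[\ell,2\ell]$. Block $j$ consists of the steps $t_j\le t<t_{j+1}$.

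Fix a test sequence $h$, and write

$$N=N(h),\qquad\mathcal R=\ell^2\|Dh\|^2+\ell\|h\|_\infty^2 .$$

*Step 1: a realizable approximation.* Define

$$H_j=h_{t_j},\qquad\Gamma_j=\max_i2^{-|i-j|}|H_i|,\qquad G_j=(\varepsilon\Gamma_j,\,H_j).$$

Consecutive values of $\Gamma$ differ by a factor of at most two. Also $|G_j|\le\sqrt2\,\Gamma_j$ and $\sum_j\Gamma_j^2\le\frac53\sum_j|H_j|^2$.

For $t$ in block $j$, let $\nu_t=\sum_{s\ge t_j}P_{ts}$. Let $V_j$ be the sum of $\nu_t$ over the block. Lemma 12(2) gives $V_j\ge120/(\varepsilon^2\eta)$. Set $g_0=G_0$ and, for $t$ in block $j$,

$$g_{t+1}=g_t+\frac{\nu_t}{V_j}(G_{j+1}-G_j).$$

Thus $g$ moves from $G_j$ to $G_{j+1}$ along a segment, and it moves only when fresh gradients arrive. Write $g_t=(\gamma_t,u_t)$.

We verify (10) with $\theta=\varepsilon/2$. The first condition defines a convex cone containing every $G_j$, so it holds for every $g_t$. On $[t_j,t_{j+1}]$ we have $\varepsilon\Gamma_j/2\le\gamma_s\le2\varepsilon\Gamma_j$. Hence, for $t$ in block $j$,

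$$|g_{t+1}-g_t|\le\frac{6\Gamma_j\nu_t}{V_j}\le\frac{\varepsilon^2\eta\,\Gamma_j\nu_t}{20}\le\frac{\theta\eta}{5}(P\gamma)_t .$$

So $g$ is realizable.

*Step 2: $u$ is close to $h$.* Let $E_j$ be the sum of $|h_{t+1}-h_t|^2$ over block $j$. Any two values of $h$ on $[t_j,t_{j+1}]$ have squared distance at most $2\ell E_j$. On that interval $u_s$ is a convex combination of $H_j$ and $H_{j+1}$, so $|u_s-h_s|^2\le2\ell E_j$.

The quantity $N(\cdot)$ is a weighted sum of squares. By Lemma 12(1), the interval $[t_j,t_{j+1}]$ has total weight at most $3K\ell$. Therefore $e=u-h$ satisfies

$$N(e)\le6K\ell^2\|Dh\|^2\le6K\mathcal R .\tag{12}$$

*Step 3: the extra coordinate does little work.* For $t$ in block $j$, we have $|H_j|^2\le2|h_t|^2+4\ell E_j$. Sum this over $\ell$ indices from each block, and bound $|H_J|$ by $\|h\|_\infty$. This gives $\ell\sum_j|H_j|^2\le2N+4\mathcal R$. Using the weight bound again,

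$$N(\gamma)\le12K\ell\varepsilon^2\sum_j\Gamma_j^2\le20K\varepsilon^2(2N+4\mathcal R).$$

By (7) and the choice of $\varepsilon$,

$$KW(\gamma)\le\frac{N+2\mathcal R}{10}.\tag{13}$$

*Step 4: conclusion.* Expanding $u=h+e$ and applying Cauchy–Schwarz gives

$$N(g)\ge N(u)\ge N-2\sqrt{N\cdot N(e)}\ge\tfrac9{10}N-10N(e),$$

$$KW(u)\le KW(h)+K\sqrt{N\cdot N(e)}+\tfrac K2N(e)\le KW(h)+\tfrac1{10}N+3K^2N(e).$$

Moreover, $W(g)\le W(u)+W(\gamma)$ and $\|g\|_\infty^2/(2\eta)\le\|h\|_\infty^2/\eta\le\mathcal R$. Substitute these bounds and (13) into (11), and then apply (12):

$$\tfrac7{10}N\le KW(h)+13K^2N(e)+2K\mathcal R\le KW(h)+80K^3\mathcal R .$$

Divide by $K$. Since $80K^2\mathcal R\le\tau^2\|Dh\|^2+\tau\|h\|_\infty^2$, we obtain (4) with $m=1/(2K)$. ∎

### A.4 Complete Proof of the Characterization

**Proof of Lemma 4.** *Part 1.* A positive constant sequence $g_t=G$ is realizable. Lemma 11 gives an objective with initial suboptimality at most $G^2(\alpha T+1/(2L))$ and $\mathrm{Err}\ge G^2$. Choose $G$ so that the first quantity equals $\Delta$.

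*Part 2.* Take $f(x)=Lx^2/2$, $x_0=0$, exact views, and independent symmetric noise $\pm\sigma$. Let $g_t=Lx_t$, and define $z$ by (8). The sequence $\psi=g+\eta z$ satisfies $\psi_0=0$ and

$$\psi_{t+1}=(1-\eta)\psi_t+\eta\big(g_t-(Pg)_t\big).$$

Young's convolution inequality gives $\|\psi\|\le\|g\|+\|g\|_P$. Hence $\eta^2\|z\|^2\le(2\|g\|+\|g\|_P)^2\le5N(g)$.

Let $\rho_s$ be the sum of row $s$ of $P$. In a plain schedule the $\zeta_s$ are independent, with variances $\rho_s\sigma^2/p$. Thus

$$\mathbb E\|z\|^2=\frac{\sigma^2}{p}\sum_{s<T}\rho_s\,\frac{1-(1-\eta)^{2(T-s)}}{\eta(2-\eta)} .$$

The steps with $T-s\ge T/4$ carry weight at least $T/4$. For these steps, $\eta T\ge1$ makes the last fraction at least $(1-e^{-1/2})/(2\eta)\ge1/(6\eta)$. So $\mathbb E\|z\|^2\ge T\sigma^2/(24p\eta)$, and the claim follows.

*Part 3.* Take the same $f$, no noise, and $x_0=\min\{\alpha B,\sqrt{2\Delta/L}\}$. Let every view be $0$. Then the parameter never moves. ∎

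**Proof of Theorem 5.** Part 1 is (5). For part 2, fix $L$ and $\Delta$, and set $\sigma^2=p\tau^2L\Delta/T$. By assumption, some $\alpha\le1/L$ guarantees

$$\mathrm{Err}\le2K\tau L\Delta/T.\tag{14}$$

If $\eta T<1$, Lemma 4(1) and (14) give $T\le3K\tau$. The conclusion then follows from (7).

If $\eta T\ge1$, parts 1 and 2 of Lemma 4 give

$$\frac1{3K}\le\eta\tau\le240K .$$

Put $K'=3K\eta\tau$, so that $1\le K'\le720K^2$. The bound (14) covers noiseless instances, since $\sigma^2$ is only an upper bound on the variance.

Replacing $f$ by $a^2f(\cdot/a)$ and $x_0$ by $ax_0$ preserves $L$. It multiplies both the initial suboptimality and the noiseless error by $a^2$. Also, a noiseless run started at a minimizer has zero error. So (14) implies (6) with constant $K'$.

Theorem 3 now gives margin $1/(2K')$ and scale

$$CK'^5/\eta=3CK'^4K\tau=O(K^9\tau).\qquad∎$$

## B Passive Consistency Bounds

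### B.1 Prompt majorities

**Proof of Theorem 6.** Let $F$ be the part of $P$ with $t-s\le\tau$. All row and column sums of $P$ are at most one. The identity $2\langle a,b\rangle=|a+b|^2-|a|^2-|b|^2$ therefore gives

$$W(h)\ge\sum_{t,s}P_{ts}\langle h_t,h_s\rangle\ge2\sum_{t,s}F_{ts}\Big|\frac{h_t+h_s}{2}\Big|^2-\|h\|^2 .\tag{15}$$

Consider a complete block $j$ other than the first. Let $A_j$ be the sum of $|h_u|^2$ over it. Let $o_j$ be the diameter of the set of values of $h$ on blocks $j-1$ and $j$. By Cauchy–Schwarz, $\sum_jo_j^2\le4\tau\|Dh\|^2$.

Suppose that $t$ and $u$ lie in block $j$ and that $F_{ts}>0$. Then $(h_t+h_s)/2$ is within $o_j$ of $h_u$. Young's inequality, averaged over $u$, gives

$$\Big|\frac{h_t+h_s}{2}\Big|^2\ge\Big(1-\frac\delta2\Big)\frac{A_j}{\tau}-\frac{2o_j^2}{\delta}.$$

The rows of $F$ in block $j$ have total weight between $(\frac12+\delta)\tau$ and $\tau$. Also $(1+2\delta)(1-\delta/2)\ge1+\delta$. So the block contributes at least $(1+\delta)A_j-4\tau o_j^2/\delta$ to the first term on the right of (15).

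At most $2\tau$ indices lie outside the blocks considered. Hence

$$W(h)\ge\delta\|h\|^2-3\tau\|h\|_\infty^2-\frac{16\tau^2}{\delta}\|Dh\|^2 .$$

Finally, $N(h)\le2\|h\|^2$. ∎

### B.2 Fixed delay laws

**Proof of Theorem 7.** *Part 1.* We have $\varphi\ge-1$ everywhere, and $|1-e^{i\omega}|^2\ge4\omega^2/\pi^2$ on $[-\pi,\pi]$. The hypothesis therefore implies $\varphi(\omega)+5\tau^2|1-e^{i\omega}|^2\ge m$ on $[-\pi,\pi]$. By Parseval's identity, every finitely supported sequence $\tilde h$ on $\mathbb Z$ satisfies

$$\langle\tilde h,\mu*\tilde h\rangle+5\tau^2\|D\tilde h\|^2\ge m\|\tilde h\|^2 .$$

Given $h$ on $[0,T]$, extend it linearly to zero over $\lceil\tau\rceil$ steps on each side. Write the extension as $\tilde h=h+e$, with $e$ supported outside $[0,T]$. Then

$$\|e\|^2\le4\tau\|h\|_\infty^2,\qquad\|D\tilde h\|^2\le\|Dh\|^2+2\|h\|_\infty^2/\tau .$$

Convolution with $\mu$ has norm at most one, and $\langle h,\mu*h\rangle\le W(h)+\|h\|_\infty^2$. Thus

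$$\langle\tilde h,\mu*\tilde h\rangle\le W(h)+\|h\|_\infty^2+2\|h\|\|e\|+\|e\|^2\le W(h)+\|h\|_\infty^2+\frac m2\|h\|^2+\frac3m\|e\|^2 .$$

Combining these inequalities, and using $N(h)\le2\|h\|^2$, we obtain

$$\frac m4N(h)\le W(h)+5\tau^2\|Dh\|^2+\frac{23\tau}{m}\|h\|_\infty^2 .$$

*Part 2.* Take $h_t=(\cos\omega t,\sin\omega t)$. Then $\langle h_t,(Ph)_t\rangle=\sum_{j\le t}\mu_j\cos(\omega j)$, which tends to $\varphi(\omega)$. As $T\to\infty$,

$$W(h)/T\to\max\{\varphi(\omega),0\},\qquad N(h)/T\to2,\qquad\|Dh\|^2/T\le\omega^2 .\tag{16}$$

So (4) gives $\max\{\varphi(\omega),0\}\ge2m-\tau^2\omega^2$. This is at least $m$ for $\omega\le\sqrt m/\tau$.

*Part 3.* Let $\mu$ be supported on $[0,H]$. Put $a_t=\omega\max\{t-H,0\}$ and

$$g_t=\big(\sqrt\beta,\ \cos a_t,\ \sin a_t\big).$$

Take $\theta=\sqrt\beta/2$, so that the first condition in (10) holds. For $t<H$ the sequence does not change. For $t\ge H$ we have $(P\gamma)_t=\sqrt\beta$ and $|g_{t+1}-g_t|\le\omega\le\beta\eta/10$. So $g$ is realizable.

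For $t\ge2H$, we have $\langle g_t,(Pg)_t\rangle=\beta+\varphi(\omega)=0$. Hence $W(g)\le4H$, even over an infinite horizon. Apply Lemma 11. ∎

### B.3 Random delays

**Proof of Theorem 8.** Let $P_{ts}=\mu_{t-s}$ be the mean delivery matrix, and define $N$ with respect to it. By Theorem 7(1), it is $(23\tau/m,\,m')$-passive with $m'=m/4$. The bound on $\alpha$ meets the requirement of Lemma 10.

Let $g_t=\nabla f(x_t)$, and write

$$x_{t+1}=x_t-\alpha\big((Pg)_t+\zeta_t\big).$$

The $\zeta_t$ are martingale differences, with $\mathbb E|\zeta_t|^2\le\sigma^2+\mathbb E\sum_sP_{ts}|g_s|^2$. All these moments are finite, by induction on $t$. Define $z$ and $y$ from $\zeta$ as in (8). By orthogonality,

$$\mathbb E\|z\|^2\le\big(T\sigma^2+\mathbb EN(g)\big)/\eta .$$

With $h_t=\nabla f(y_t)$, the error in Lemma 10 is $e=P(g-h)+\eta z$. The columns of $P$ sum to at most one, so $\|e\|\le2\eta\|z\|$ and $N(z)\le2\|z\|^2$. Inequality (9) becomes

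$$\mathbb EN(g)\le\frac{9\Delta}{2\alpha m'}+\frac{24\eta}{m'^2}\big(T\sigma^2+\mathbb EN(g)\big).$$

Since $24\eta/m'^2\le1/2$, rearranging gives the stated bound.

For the converse, fix $\omega$ and test the realized schedule with $h_t=(\cos\omega t,\sin\omega t)$. The work done at step $t$ is $\cos(\omega d_t)\mathbf 1\{d_t\le t\}$, and the row sum is $\mathbf 1\{d_t\le t\}$. Each of these sequences is bounded and independent across $t$. By the strong law of large numbers, (16) holds almost surely. The argument for Theorem 7(2) then applies. ∎
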